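# The Price of Cooperation in Semi-Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two timescale hybrid federated learning (TT-HF) lets devices average their models over device-to-device (D2D) links, at aperiodic times, between global aggregations. Its convergence bounds improve with more consensus. In this paper, we ask whether the algorithm itself does. We compare TT-HF with federated averaging on the same least-squares data, with the same step size and the same number $\tau$ of local steps. Periodic consensus can slow convergence, and the worst-case factor is exactly $\max_{z>0}(1-e^{-z})(1+1/z)\approx1.2984$. For aperiodic consensus over time-varying graphs, the worst-case factor is $\Theta(\tau^{1/3})$. Timing alone can cost a factor $\tau^{\Omega(1/\log^*\tau)}$, even for six devices that average exactly in three fixed pairs. If only the global loss is convex, consensus can turn convergence into divergence. We then give a remedy for convex local losses. If the server aggregates with probability $1/\tau$ after each step, no consensus rule, adaptive or not, costs more than a factor $12$.

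**Index Terms:** Device-to-device communications, semi-decentralized federated learning, aperiodic consensus, products of projections.

## I. Introduction

In federated learning (FL), devices take several gradient steps on their own data before a server averages their models [2]. Lin, Hosseinalipour, Azam, Brinton and Michelusi [1] proposed TT-HF, in which clusters of nearby devices also run consensus between aggregations and the server reads one device per cluster. A distinguishing feature of TT-HF is that consensus is *aperiodic*. Its timing, its number of rounds and even the cluster graph may change from one gradient step to the next.

### A. Can D2D Consensus Slow Down Learning?

In the design of TT-HF, a consensus round costs energy and delay, and buys accuracy. The bounds in [1] improve as the consensus error falls, and the experiments there improve with more rounds. This suggests that an extra round can at worst be wasted. We test that premise by asking:

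*On a given dataset, how many times more global aggregations can TT-HF need than the same algorithm with its D2D links switched off?*

Harm is possible because disagreement is useful. An aggregation cancels the part of the error on which the devices disagree, and consensus can lead them to agree on the error instead.

### B. Related Work

Convergence bounds for semi-decentralized and hierarchical learning appear in [1], [3]–[6], and the dependence of decentralized SGD on topology was recently refined in [7]. The closest work is that of Wang et al. [3]. For step sizes $O(1/(\beta\tau))$, where $\beta$ is the smoothness constant, their bound for hierarchical SGD lies between two bounds for local SGD. This compares guarantees, whereas we compare the algorithms on each instance and for all step sizes up to $1/\beta$. Without D2D, the effect of local steps on quadratics is studied in [8], [9]. We know of no earlier bound on our ratio beyond the elementary factor $2\tau$.

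Several of our tools come from other fields. Extra updates can delay the mixing of a Markov chain [10], and our resolvent comparison follows Peskun ordering [11]. The scalar inequality behind $1.2984$ was used in [12] to compare gradient flow with ridge regression. Aggregation by coin flips is used in [13], [14], and our treatment of geometric epochs resembles that of [15].

Our fixed-topology example builds on Paszkiewicz, Kopecká and Müller [16]–[18], who rotate a vector almost without loss by a product of a few fixed projections. We borrow their ideas of rotating through $k$ nearby lines and of encoding subspaces in separated time scales. The construction in [18] uses one scale per line, so its length is at least exponential in $k$. We reduce the length to $k^{O(\log^*k)}$. Here $\log^*k$ is the number of times $\log_2$ must be applied to bring $k$ to at most $1$.

### C. Outline and Summary of Contributions

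- We define the *price of cooperation*, the worst-case slowdown of TT-HF relative to FL (Sec. II).
- We determine it exactly for periodic consensus and up to constants for general schedules. For fixed topologies, we determine its logarithm up to a factor $O(\log^*\tau)$ (Sec. III).
- We show that memoryless aggregation bounds it by an absolute constant, and we analyze the consensus trigger of [1] (Sec. IV).

## II. System Model and Learning Methodology

### A. Edge Network System Model

There are $I$ devices, partitioned into clusters. Cluster $c$ has $s_c$ devices and weight $\varrho_c=s_c/I$. One consensus round applies a matrix $V_c$ to its models.

**Assumption 1.** As in [1], $V_c$ is nonnegative, symmetric and stochastic, it is supported on the cluster graph, and $\lambda_c=\|V_c-\mathbf 1\mathbf 1^\top/s_c\|<1$. It may change with time.

### B. Machine Learning Task Model

Device $i$ has a loss $F_i$ on $\mathbb R^M$, and $F=\frac1I\sum_iF_i$ has minimizer $w^*$. Mini-batches are drawn independently and give unbiased gradients. Unless stated otherwise, we assume the following.

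**Assumption 2.** Each $F_i$ is a least-squares loss with Hessian $0\preceq H_i\preceq\beta\mathbf I$, the loss $F$ is strongly convex, and the step size is a constant $\eta\le1/\beta$.

For stacked vectors $x=(x_1,\dots,x_I)$ we use $\langle x,y\rangle=\frac1I\sum_ix_i^\top y_i$. The broadcast $Ju=(u,\dots,u)$ is then an isometry, and its adjoint $J^*$ averages. We write
$$A=\operatorname{diag}(\eta H_i),\qquad B=\mathbf I-A=\operatorname{diag}(B_i),\qquad \|x\|_D^2=\langle x,Dx\rangle\quad(D\succeq0).$$

### C. TT-HF and the Price of Cooperation

A local training interval begins with a broadcast of the global model $\hat w$. At each time $t=1,\dots,\tau$, every device takes an SGD step, and cluster $c$ then runs $\Gamma_c^{(t)}\ge0$ consensus rounds. Let $V_t$ be the block-diagonal operator with blocks $V_c^{\Gamma_c^{(t)}}\otimes\mathbf I$. Finally, the server draws one device $n_c$ per cluster, uniformly and independently, and sets $\hat w^+=\sum_c\varrho_cw_{n_c}$.

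Fix a *schedule* $V_1,\dots,V_\tau$, used in every interval. Gradients are affine, so $\mathbb E[\hat w^+\mid\hat w]=R\hat w+\text{const}$, where
$$R=J^*V_\tau B\cdots V_1BJ.\tag{1}$$
Without D2D this becomes $R_0=J^*B^\tau J$, which is also the matrix of FL with full participation.

**Definition 1.** With $\rho$ denoting the spectral radius, the *relaxation times* of TT-HF and FL are
$$K=\frac1{1-\rho(R)},\qquad K_0=\frac1{1-\rho(R_0)}.$$
The *price of cooperation* $\Pi(\tau)$ is the supremum of $K/K_0$ over all dimensions, networks, data and schedules. We write $\Pi_{\rm fix}(\tau)$ when the matrices $V_c$ are constant in time. We write $\Pi_{\rm per}(\tau)$ when one operator $V\succeq0$ is applied at the multiples of a period $p$ dividing $\tau$, with no consensus at other times.

The asymptotic number of aggregations per $e$-fold error reduction, $1/\ln(1/\rho(R))$, lies in $[K-1,K]$.

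**Remark 1.** The time $K$ measures how fast the mean model approaches its limit. It does not measure the bias of that limit. In all our examples $F_i(w)=\frac12w^\top H_iw$ and gradients are exact, so there is no bias and the slowdown buys nothing.

## III. Slowdown Analysis of TT-HF

### A. Two Comparison Lemmas

Our first lemma says that FL is slow whenever some nearly synchronized state has small curvature.

**Lemma 1.** For every $u\in\mathbb R^M$ and every stacked vector $z$,
$$\|u\|^2/K_0\le\big(\|Ju-z\|+\sqrt\tau\,\|z\|_A\big)^2.$$

*Proof.* Let $D=\mathbf I-B^\tau$. Then $\|u\|^2/K_0\le u^\top(\mathbf I-R_0)u=\|Ju\|_D^2$. Apply the triangle inequality, together with $D\preceq\mathbf I$ and $D\preceq\tau A$. ∎

The second lemma reduces lower bounds to one cluster and one direction.

**Lemma 2.** Let $R_c$ and $R_{0,c}$ be the matrices $R$ and $R_0$ of a single cluster with $0\preceq B_i\preceq\mathbf I$. For a unit vector $u$, put
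$$g=1-u^\top R_cu,\qquad g_0=1-u^\top R_{0,c}u.$$
If $g_0>0$, there is a network of three clusters of the same size and schedule that satisfies Assumption 2 and has
$$K\ge\frac3{2g},\qquad K_0\le\max\Big\{\frac3{2g_0},3\Big\}.$$

*Proof.* Let $O=2uu^\top-\mathbf I$. Add one cluster with matrices $OB_iO$, and one in which every device has $B_i=uu^\top$. Then $R=\frac13(R_c+OR_cO+uu^\top)$ commutes with $O$. Hence $Ru=(1-\frac23g)u$, and $u^\perp$ is an invariant subspace on which $\|R\|\le\frac23$. The same holds for $R_0$ with $g_0$. Finally, $F$ is strongly convex, because a common null vector of the Hessians would be fixed by $R_0$. ∎

### B. Periodic Consensus

Define
$$\kappa=\max_{z>0}(1-e^{-z})(1+1/z)=1.2984\ldots$$

**Theorem 1.** Fix a period $p$ dividing $\tau$, and let $K(V)$ be the relaxation time when $V$ is applied every $p$ steps. For consensus operators $0\preceq V\preceq V'$, including $V'=\mathbf I$,
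$$K(V)\le\kappa\,K(V').$$
The constant is optimal, already for $M=2$:
$$\sup_\tau\Pi_{\rm per}(\tau)=\kappa.$$

*Proof.* See Appendix A.

More consensus can therefore be slower, but by less than 30%, whatever the graph and the data. The weights in the experiments of [1] satisfy $V\succeq0$. The theorem also covers i.i.d. link outages with such weights, since (1) then holds with $V$ replaced by its mean.

The analysis of [1] requires convexity only of the global loss. In that generality, the effect can be much worse.

**Corollary 1.** There are $\beta$-smooth quadratic losses on $\mathbb R^2$, with $F$ strongly convex, and a value of $\tau$ with the following property. For $\eta=1/\beta$, FL converges linearly to $w^*$, while TT-HF with exact consensus after every step diverges exponentially from almost every initial model.

*Proof.* See Appendix A.

This does not contradict [1, Theorem 2], which uses smaller, diminishing step sizes.

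### C. Aperiodic Consensus over Time-Varying Topologies

**Theorem 2.** For every $\tau\ge1$,
$$\tfrac1{80}\,\tau^{1/3}\le\Pi(\tau)\le12\,\tau^{1/3}.$$
For $\tau\ge27$, the lower bound holds with $M=2$ and $K_0\le5$.

*Proof.* See Appendix B.

In the lower bound, a convoy of $k^2$ mobile devices passes a row of about $k$ stationary ones. Pairwise averaging turns each mobile device's error, with loss $O(1/k)$, into a direction that its data cannot see. The error stays there for about $k^3=\tau$ steps and is turned back just before the upload. FL needs $O(1)$ aggregations to halve the error, while TT-HF needs order $\tau^{1/3}$.

The upper bound controls $\|R\|$ and uses only double stochasticity. It therefore also covers directed links and schedules that differ between intervals.

### D. Aperiodic Consensus over Fixed Topologies

The convoy uses mobility and large clusters. Our next result needs neither.

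**Theorem 3.** There is an absolute constant $c_0>0$ such that, for all sufficiently large $\tau$,
$$\Pi_{\rm fix}(\tau)\ge\tau^{c_0/\log^*\tau}.$$
The bound holds with three clusters of two devices each, $V_c=\frac12\mathbf 1\mathbf 1^\top$, $\Gamma_c^{(t)}\in\{0,1\}$ and $K_0\le5$. The model dimension grows with $\tau$.

*Proof.* See Appendix C.

On the same data, Theorem 1 gives $K\le5\kappa$ for every periodic schedule. The slowdown is thus caused entirely by *when* the pairs average. The main step of the proof is the following result.

**Proposition 1.** For all sufficiently large $k$, there are four orthogonal projections on a Euclidean space, orthonormal vectors $u,v$, and a product $W$ of $k^{O(\log^*k)}$ factors drawn from these projections, such that $\langle v,Wu\rangle\ge1-4/k$.

*Proof.* See Appendix D.

## IV. Control Rules That Remove the Slowdown

### A. Memoryless Global Aggregations

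The schedules of Theorems 2 and 3 bring the devices back into agreement just in time for the upload. This suggests making that time unpredictable. Under *memoryless aggregation*, the server ends the interval with probability $1/\tau$ after each step, independently of everything else, and only then draws the devices $n_c$. The mean interval length is still $\tau$.

Our guarantee for this rule extends beyond quadratics.

**Assumption 3.** Every mini-batch loss is convex and $\beta$-smooth, and $\eta\le1/\beta$. There are matrices $H_i\succeq0$ with positive definite average such that, for all $w,w'$,
$$\big(\nabla F_i(w)-\nabla F_i(w')\big)^\top(w-w')\ge(w-w')^\top H_i(w-w').$$

We compute $A$ and $K_0$ from these $H_i$. For least squares they are the Hessians, so $K_0$ keeps its meaning.

**Theorem 4.** Suppose Assumption 3 holds, $\tau\ge2$, and $\varrho_c\le\frac12$ for all $c$. Use memoryless aggregation, and let the $V_t$ be any doubly stochastic operators, possibly depending on the past of the training process. Consider two runs that share their mini-batches, their $V_t$ and the server's draws. If $u$ and $u^+$ are the differences of their global models before and after an interval, then
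$$\mathbb E\|u^+\|^2\le\Big(1+\frac1{5K_0}\Big)^{-1}\|u\|^2.\tag{2}$$

*Proof.* See Appendix E.

The factor in (2) is at most $1-1/(6K_0)$. For least squares and any prescribed schedule, Jensen's inequality then gives
$$K\le12K_0,$$
where $R$ is now averaged over the interval length. One coin flip per step thus removes the factor $\tau^{1/3}$ from Theorem 2.

If $w^*$ minimizes every mini-batch loss, the second run can stay at $w^*$. Then (2) gives mean-square convergence under any adaptive consensus rule, with no connectivity assumption.

### B. Divergence-Triggered Consensus

The controller of [1] triggers consensus from $\Upsilon_c^{(t)}$, the largest distance between two models of cluster $c$ after the gradient step. For a constant $\phi>0$, it takes $\Gamma_c^{(t)}$ to be the least integer $\Gamma\ge0$ with
$$\lambda_c^\Gamma\sqrt{s_c}\,\Upsilon_c^{(t)}\le\eta\phi.\tag{3}$$

**Proposition 2.** Under Assumptions 1 and 2, suppose that gradients are exact, $w^*$ minimizes every $F_i$, $V_c\succeq0$, $\lambda_c\le\lambda<1$ and $s_c\le s$. Put $\chi=\sqrt{s/(1-\lambda^2)}$. With rule (3) and intervals of fixed length $\tau$,
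$$\mathbb E\|\hat w^+-w^*\|^2\le\Big(1-\frac1{8\chi K_0}\Big)\|\hat w-w^*\|^2.$$

*Proof.* See Appendix E.

With exact values of $\Upsilon_c^{(t)}$, this rule therefore avoids the slowdown of Theorem 3, for every $\phi$ and $\tau$.

## V. Conclusion and Future Work

D2D consensus can slow federated learning, and its timing governs by how much. The price is $1.2984\ldots$ for periodic schedules, $\Theta(\tau^{1/3})$ in general, and at most $12$ under memoryless aggregation. The growing lower bounds are asymptotic and use adversarial schedules.

For fixed topologies, a gap remains between $\tau^{\Omega(1/\log^*\tau)}$ and $O(\tau^{1/3})$, and we do not know whether the price is polynomial. The best constant under memoryless aggregation is also open.

## Preliminaries and Notation Used in the Proofs

We write $e(\alpha)=(\cos\alpha,\sin\alpha)^\top$ and, given an integer $k$, $\vartheta=\pi/(2k)$. We specify examples through their matrices $B_i$. Every $0\preceq B_i\preceq\mathbf I$ arises from a least-squares loss with zero labels and $\eta=1/\beta$.

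## Appendix A: Proofs of Theorem 1 and Corollary 1

**(Part I) Upper bound.** Let $q=\tau/p$. If $q=1$, then $R=R_0$, so assume $q\ge2$. Put $C=B^p$ and $S=V^{1/2}CV^{1/2}$. Since $V^{1/2}J=J$,
$$R(V)=J^*S^qJ,\qquad 0\preceq S\preceq\mathbf I.$$

Let $\theta=1-1/q$ and
$$\psi(y)=\frac{1-y}{1-\theta y}=\frac1\theta-\frac{1-\theta}{\theta}\cdot\frac1{1-\theta y}.$$
Write $y\in(0,1]$ as $y=(1+z/q)^{-1}$ with $z\ge0$. Then $\psi(y)=z/(1+z)$ and $e^{-z}\le y^q\le1/(1+z)$. Hence $\psi(y)\le1-y^q\le\kappa\psi(y)$ on $[0,1]$. With $\Psi(V)=J^*\psi(S)J$, this gives
$$\Psi(V)\preceq\mathbf I-R(V)\preceq\kappa\Psi(V).$$

For invertible $V$, we have
$$J^*(\mathbf I-\theta S)^{-1}J=J^*(V^{-1}-\theta C)^{-1}J.$$
The right side increases with $V$, because inversion reverses the positive definite order. Thus $\Psi(V)\succeq\Psi(V')$, and continuity extends this to singular operators. It follows that $\mathbf I-R(V)\succeq(\mathbf I-R(V'))/\kappa$. Comparing smallest eigenvalues proves the bound.

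**(Part II) Sharpness.** Let $z$ attain $\kappa$, let $u=e(0)$, and put $N(\alpha)=\mathbf I-e(\alpha)e(\alpha)^\top$. Take a cluster of $s$ devices with exact consensus after every step and $\eta H_i=X_i/\tau$. For $s-1$ devices set $X_i=zN((1+z)\varepsilon)$, and for the last set $X_i=s^2N(z\varepsilon)$.

Let $\bar X$ be the average of the $X_i$. As $\tau\to\infty$,
$$R_c\to e^{-\bar X},\qquad R_{0,c}\to\frac1s\sum_ie^{-X_i}.$$
The matrix $\bar X$ has determinant $(s-1)z\sin^2\varepsilon$ and largest eigenvalue $s+O(1)$. As $s\to\infty$, its other eigenvalue therefore tends to $z\sin^2\varepsilon$, with eigenvector tending to $e(z\varepsilon)$. Consequently
$$g\to1-\cos^2(z\varepsilon)\,e^{-z\sin^2\varepsilon}=z(1+z)\varepsilon^2+O(\varepsilon^4),$$
$$g_0\to(1-e^{-z})\sin^2((1+z)\varepsilon).$$
As $\varepsilon\to0$, the limiting ratio $g_0/g$ tends to $\kappa$. Choose $\varepsilon$ small, then $s$ large, then $\tau$ large, and apply Lemma 2. ∎

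**(Part III) Divergence.** Part II gives a network with $\frac12\le\rho(R_0)<\rho(R)<1$. Choose $\gamma\in(1,2]$ with
$$\gamma^\tau\rho(R_0)<1<\gamma^\tau\rho(R),$$
and replace every $B_i$ by $\gamma B_i$. The new matrices $\eta H_i$ have spectrum in $[-1,1]$, so the losses are $\beta$-smooth. The matrices $R$ and $R_0$ are multiplied by $\gamma^\tau$, and both algorithms are deterministic here. Hence FL converges and TT-HF diverges.

For a unit vector $u$, Jensen's inequality applied to the original matrices gives $\langle Ju,\gamma BJu\rangle^\tau\le\gamma^\tau u^\top R_0u<1$. So the new global loss is strongly convex. ∎

## Appendix B: Proof of Theorem 2

**(Part I) Upper bound.** For a unit vector $u$, let
$$x_0=Ju,\qquad x_t=V_tBx_{t-1},\qquad E=\sum_{t=0}^{\tau-1}\|x_t\|_A^2.$$
Since $\|Bx\|^2\le\|x\|^2-\|x\|_A^2$ and $\|V_t\|\le1$, we have $\|Ru\|^2\le1-E$. Since $V_t^*x_0=x_0$ and $\|x_t\|\le1$,
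$$\|x_t-x_0\|^2\le2\langle x_0,x_0-x_t\rangle=2\sum_{l<t}\langle x_0,Ax_l\rangle\le2\|x_0\|_A\sqrt{tE}\le2\sqrt t\,E.$$

Among the first $\lceil\tau^{2/3}\rceil$ indices, some $t\le\tau^{2/3}$ has $\|x_t\|_A^2\le E\tau^{-2/3}$. Lemma 1 with $z=x_t$ gives
$$1/K_0\le(1+\sqrt2)^2\tau^{1/3}E\le6\tau^{1/3}E.$$
Therefore $\|R\|\le1-1/(12\tau^{1/3}K_0)$.

**(Part II) The convoy.** For $\tau<27$, the schedule without consensus proves the lower bound. Otherwise let $k=\lfloor\tau^{1/3}\rfloor\ge3$ and $n=k^2+k$, so that $2n\le\tau$. Let $u=e(0)$. The cluster consists of:

- *stations* $j=-1,\dots,k+1$, with $B_j=e(j\vartheta)e(j\vartheta)^\top$;
- *mobiles* $i=1,\dots,k^2$, each with matrix $\mathbf I-uu^\top/\tau$.

For $j=1,\dots,k$, mobile $i$ meets station $j+1$ at time $i+j$ (outbound). It meets station $k-j-1$ at time $\tau-n+i+j$ (inbound). The meetings at any one time are disjoint, and $V_t$ averages each meeting pair.

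We compare $x_t$ with a reference state $y_t$. In $y_t$, a mobile holds $e(m\vartheta)$, where $m$ is its number of outbound meetings minus its number of inbound meetings up to time $t$. Station $j$ holds its partner's vector if it meets a mobile at time $t$, and $e(j\vartheta)$ otherwise.

Both $B$ and $V_t$ are nonexpansive for $\|x\|_1=\sum_i\|x_i\|$. Hence
$$\|x_\tau-x_0\|_1\le\|x_0-y_0\|_1+\|y_\tau-x_0\|_1+\sum_{t=1}^\tau\|V_tBy_{t-1}-y_t\|_1.$$
There are three contributions.

1. At times $0$ and $\tau$, the mobiles hold $u$ in the reference state. The first two terms therefore total at most $4(k+3)$.
2. A meeting averages unit vectors $2\vartheta$ apart, which gives $\cos\vartheta$ times the reference vector at both devices. The station's next gradient step maps that reference vector to $\cos\vartheta$ times its own unit vector. Each of the $2k^3$ meetings thus contributes at most $3(1-\cos\vartheta)\le\frac32\vartheta^2$, for a total below $7.5k$.
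3. A mobile's gradient step moves its reference vector by at most $1/\tau$, and it fixes $e(\pi/2)$. Each mobile holds $e(\pi/2)$ at all but $2n$ steps. These steps total at most $2nk^2/\tau\le2k+2$.

The sum is at most $13.5k+14\le19k$. Dividing by the cluster size gives $g\le19/k$. Without consensus,
$$g_0\ge\frac{k^2}{k^2+k+3}(1-e^{-1})>\frac13.$$
Lemma 2 gives $K_0\le4.5$ and $K/K_0\ge k/57\ge\tau^{1/3}/76$.

To ensure $\lambda_c<1$, mix each matching matrix with an arbitrarily small multiple of a matrix satisfying Assumption 1. By continuity, the ratio stays above $\tau^{1/3}/80$. ∎

## Appendix C: Proof of Theorem 3

Call $p$ gradient steps followed by exact averaging a *block of length $p$*. In a two-device cluster, it multiplies the common model by the symmetric contraction $C_p=\frac12(B_1^p+B_2^p)$. We first show that four block lengths can imitate any four projections.

**Lemma 3.** Let $P_1,\dots,P_4$ be orthogonal projections on a Euclidean space $Z$, and let $1/\varepsilon\ge2$ be an integer. There are a Euclidean space containing $Z$, an operator $0\preceq B_2\preceq\mathbf I$ on it, and positive integers $p_a,q_a$ with $p_aq_a\le\varepsilon^{-30}$, such that
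$$\Big\|\Big(\frac{Q+B_2^{p_a}}2\Big)^{q_a}-P_aQ\Big\|\le4\varepsilon\qquad(a=1,\dots,4).$$
Here $Q$ is the orthogonal projection onto $Z$. Moreover, $\langle z,(\mathbf I-B_2^p)z\rangle\le\varepsilon\|z\|^2$ for all $z\in Z$ and all $p$.

*Proof.* Put
$$\omega_a=\varepsilon^{4a},\qquad p_a=\varepsilon^{-8(4-a)},\qquad q_a=\varepsilon^{-2}/\omega_a.$$
Let $Y_a=\omega_a(\mathbf I-P_a)$ and $Y_0=\mathbf I-\sum_{a=1}^4Y_a\succeq0$. Embed $Z$ isometrically in $Z^5$ by $z\mapsto(Y_0^{1/2}z,\dots,Y_4^{1/2}z)$, which is Naimark's dilation. The coordinate projections $Q_1,\dots,Q_4$ then satisfy
$$\|Q_az\|^2=\omega_a\|z-P_az\|^2\qquad(z\in Z).$$
Set $B_2=\mathbf I-\sum_{a=1}^4Q_a/p_a$. The last claim follows from $\sum_a\omega_a\le\varepsilon$.

Fix $a$, and let $P=P_aQ$ and
$$D=\mathbf I-\frac{Q+B_2^{p_a}}2=\frac12\Big(\mathbf I-Q+\sum_{b=1}^4\varphi_bQ_b\Big),\qquad\varphi_b=1-(1-1/p_b)^{p_a}.$$
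We have $\varphi_a\ge\frac12$. For $b\ne a$, the bound $\varphi_b\le\min\{1,p_a/p_b\}$ gives $\varphi_b\omega_b\le\varepsilon^4\omega_a$.

Let $T=(\mathbf I-D)^{q_a}$. For $x$ in the range of $P$,
$$\|x-Tx\|^2\le\langle x,(\mathbf I-T)x\rangle\le q_a\|x\|_D^2\le\tfrac32\varepsilon^2\|x\|^2.$$
For general $x=z+y$ with $z\in Z$ and $y\perp Z$,
$$\omega_a\|x-Px\|^2=\|Q_az\|^2+\omega_a\|y\|^2\le2\|Q_ax\|^2+3\|y\|^2\le8\|x\|_D^2.$$
Therefore
$$T^2\preceq(\mathbf I+2q_aD)^{-1}\preceq\Big(\mathbf I+\frac{\mathbf I-P}{4\varepsilon^2}\Big)^{-1},$$
so $\|T(\mathbf I-P)\|\le2\varepsilon$. Together with $\|TP-P\|\le2\varepsilon$, this proves the lemma. ∎

*Proof of Theorem 3.* Take $u,v,W$ from Proposition 1, and let $n$ be the number of factors of $W$. Apply Lemma 3 with $\varepsilon=1/(nk)$. Replace each factor $P_a$ of $W$ by $q_a$ blocks of length $p_a$. This *outbound schedule* has length $\tau_1\le n\varepsilon^{-30}$.

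Let $\tau\ge(k+2)\tau_1$ and $B_1=Q-uu^\top/\tau$. Since $\|B_1^p-Q\|\le p/\tau$, telescoping shows that the operator $W'$ of the outbound schedule satisfies
$$\|W'-WQ\|\le4n\varepsilon+\tau_1/\tau\le5/k.$$
So $y=W'u$ has $\|y\|\le1$ and $\langle y,v\rangle\ge1-9/k$. Both $1-\|y\|^2$ and $\|y-v\|^2$ are then at most $18/k$.

The full schedule consists of the outbound blocks, one block of length $p=\tau-2\tau_1$, and the outbound blocks in reverse order. Thus $R_c=W'^\top C_pW'$. Since $B_1v=v$, Lemma 3 gives $\|v\|_{\mathbf I-C_p}^2\le\varepsilon/2$. Hence
$$g=1-\|y\|^2+\|y\|_{\mathbf I-C_p}^2\le\frac{18}k+2\|y-v\|^2+\varepsilon\le\frac{55}k.$$
Device 1 alone gives $g_0\ge\frac12(1-e^{-1})>0.3$. By Lemma 2, $K_0\le5$ and $K\ge k/37$.

This construction works for every $\tau\ge k^{C\log^*k}$, where $C$ is an absolute constant. Taking $k=\lfloor\tau^{1/(C\log^*\tau)}\rfloor$ completes the proof. ∎

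## Appendix D: Proof of Proposition 1

We start with $k$ projections and repeatedly reduce their number to roughly its logarithm. Each reduction multiplies the length of the product by only $k^{O(1)}$.

**(Part I) The initial product.** We use trees consisting of a center and $k$ legs, where leg $j$ is a path ending at *terminal* $j$. Each node $\nu$ has a mass $m_\nu>0$, the center has mass $1$, and each edge has a label. A *state* assigns a vector $x_\nu\in\mathbb R^2$ to each node, with terminal $j$ restricted to the line $\mathbb Re(j\vartheta)$. States form a Euclidean space with $\|x\|^2=\sum_\nu m_\nu\|x_\nu\|^2$. The states $u$ and $v$ vanish off the center, and at the center they equal $e(0)$ and $e(\pi/2)$.

For a set $S$ of labels, the *$S$-components* are the connected components left when only edges with labels in $S$ are kept. Let $P_S$ project orthogonally onto the states that are constant on each $S$-component, and write $P_a=P_{\{a\}}$. On each component, $P_S$ takes the mass-weighted average and projects it onto the subspace allowed by the component's terminals. It therefore increases neither $\max_\nu\|x_\nu\|$ nor $\|x\|_1=\sum_\nu m_\nu\|x_\nu\|$.

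At stage $0$, leg $j$ is a single edge with label $j$, and the terminals have mass $k^{-2}$. For $W_0=P_k\cdots P_1$,
$$\langle v,W_0u\rangle=\Big(\frac{\cos\vartheta}{1+k^{-2}}\Big)^k\ge1-\frac3k.\tag{4}$$

**(Part II) Reducing the number of labels.** Put $\mu_i=4k^{-6i}$. Suppose stage $i$ has $\alpha_i\ge5$ labels. Let $\alpha_{i+1}$ be the least integer $\alpha\ge4$ with $\binom{\alpha}{\lfloor\alpha/2\rfloor}\ge\alpha_i$, and let $r=\lfloor\alpha_{i+1}/2\rfloor\ge2$.

Assign to the old labels $a$ distinct $r$-element sets $S_a$ of new labels. Subdivide every edge with label $a$ into $r$ edges, one for each label in $S_a$. Give the new nodes mass $\mu_{i+1}$. The construction has two properties.

- **(P1)** The nonempty intersections of the $S_a$-components with the old nodes are exactly the old $a$-components. This holds because $S_b\not\subseteq S_a$ for $b\ne a$.
- **(P2)** A component of a single new label contains at most one old node. This holds because every subdivided edge carries at least two labels.

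Since $\alpha_{i+1}\le\min\{\alpha_i-1,\,2\lceil\log_2\alpha_i\rceil\}$, we reach four labels after $d=O(\log^*k)$ stages. The final leg length is $L\le\lceil\log_2k\rceil^d$, and $r\le L$ at every stage.

**(Part III) Approximating $P_{S_a}$ by a product.** Work at stage $i+1$, and let $S=S_a$. Let $\mathcal E(x)$ be the sum of $\|x_\nu-x_{\nu'}\|^2$ over the edges with labels in $S$. We claim that
$$\|x-P_Sx\|^2\le\mu_iL^2\,\mathcal E(x).\tag{5}$$
To prove this, choose a root in each $S$-component, and compare $x$ with the state that copies each root's value across its component.

Suppose $i\ge1$. By (P1), and by (P2) at the previous stage, each component contains at most one node created before stage $i$. Choose that node as the root if it exists. Then any terminal or center is a root, so the copied state is admissible. Every other node has mass at most $\mu_i$ and is joined to its root within its own leg. Cauchy–Schwarz along at most $L$ edges, summed over at most $L$ nodes per leg, gives (5).

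If $i=0$, each component contains at most one terminal, which we choose as the root if it exists. Paths have at most $2L$ edges, and the total mass is at most $2$ for large $k$. This gives (5), since $\mu_0=4$.

Next, every node has $m_\nu\ge\mu_{i+1}\deg(\nu)/2$, and $P_bx$ agrees at the two ends of each edge with label $b$. These edges therefore contribute to $\mathcal E(x)$ at most
$$2\sum_\nu\deg(\nu)\|(x-P_bx)_\nu\|^2\le\frac4{\mu_{i+1}}\|x-P_bx\|^2.$$

Let $\Sigma_a$ be the product of the $P_b$ over $b\in S$, in any order. When it is applied to $x$, the squared lengths of its $r$ steps sum to $\|x\|^2-\|\Sigma_ax\|^2$, and one of the points visited lies in the range of $P_b$. Hence
$$\|x-P_bx\|^2\le r\big(\|x\|^2-\|\Sigma_ax\|^2\big).$$
Combining these bounds with (5),
$$\|x-P_Sx\|^2\le4L^4k^6\big(\|x\|^2-\|\Sigma_ax\|^2\big).$$
The operator $\Sigma_a$ fixes the range of $P_S$ and preserves its orthogonal complement. With $q=8L^4k^6\lceil\ln^2k\rceil$, we conclude that
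$$\|\Sigma_a^q-P_{S_a}\|\le k^{-\ln k}.\tag{6}$$

**(Part IV) Length and error.** Obtain $W_{i+1}$ from $W_i$ by replacing each $P_a$ with $\Sigma_a^q$. The lengths satisfy $n_0=k$ and $n_{i+1}\le k^6\Lambda n_i$, where $\Lambda=8L^5\lceil\ln^2k\rceil$. For large $k$ we have $\Lambda^d=(\log k)^{O(d^2)}\le k$, so
$$n_i\le k^{6i+2}\qquad(i\le d).$$

To bound the error, first replace each $P_a$ by $P_{S_a}$. Starting from $u$, all node values then stay in the unit disk. Consider a component whose old nodes have mass $m>0$ and whose new nodes have mass $m'$. Including the new nodes changes its average by at most $2m'/(m+m')$, which contributes at most $2m'$ to $\|\cdot\|_1$ on the old nodes.

The new nodes have total mass at most $kL\mu_{i+1}$. By (P1), each factor $P_{S_a}$ thus acts on the old nodes as $P_a$ does, up to an error of $2kL\mu_{i+1}$ in $\|\cdot\|_1$. These errors add, because the old projections are nonexpansive in that norm. The center has mass $1$, so together with (6),
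$$|\langle v,W_{i+1}u\rangle-\langle v,W_iu\rangle|\le n_i\big(2kL\mu_{i+1}+k^{-\ln k}\big)\le9Lk^{-3}$$
for large $k$. The sum over the $d$ stages is at most $1/k$. By (4), $W=W_d$ has the required properties. ∎

## Appendix E: Proofs of Theorem 4 and Proposition 2

**Proof of Theorem 4.** Let $x_t$ be the stacked difference of the two runs when the interval is continued forever, so that $x_0=Ju$. The actual interval length $G$ is geometric with mean $\tau$ and is independent of this process.

For a convex $\beta$-smooth function $f$, put $\Delta=\nabla f(w)-\nabla f(w')$. Cocoercivity gives $\|\Delta\|^2\le\beta\Delta^\top(w-w')$, so
$$\|w-w'-\eta\Delta\|^2\le\|w-w'\|^2-\eta\Delta^\top(w-w').$$
Consensus is nonexpansive. Taking expectations and using Assumption 3,
$$\mathbb E\|x_{t+1}\|^2\le\mathbb E\|x_t\|^2-\mathbb E\|x_t\|_A^2.$$
Since $\Pr(G>t)=(\tau-1)\Pr(G=t)$ for $t\ge1$,
$$\|u\|^2\ge\mathbb E\|x_G\|^2+\sum_{t\ge0}\Pr(G>t)\,\mathbb E\|x_t\|_A^2\ge\mathbb E\big[\|x_G\|^2+(\tau-1)\|x_G\|_A^2\big].\tag{7}$$

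Put
$$\bar x=J^*x_G,\qquad\sigma^2=\|x_G-J\bar x\|^2,\qquad Y=\|\bar x\|^2+\sigma^2/2.$$
Given $x_G$, the sampled difference $u^+$ has mean $\bar x$. Its variance is $\sum_c\varrho_c^2\sigma_c^2\le\sigma^2/2$, where $\sigma_c^2$ is the variance of $x_G$ within cluster $c$. Hence $\mathbb E\|u^+\|^2\le\mathbb EY$.

Apply Lemma 1 to $\bar x$ with $z=x_G$. Since $K_0\ge1$ and $\tau\ge2$,
$$Y/K_0\le\tfrac52\sigma^2+2\tau\|x_G\|_A^2\le5\big(\sigma^2/2+(\tau-1)\|x_G\|_A^2\big).$$
Because $\|x_G\|^2=Y+\sigma^2/2$, inequality (7) gives $\|u\|^2\ge\big(1+\frac1{5K_0}\big)\mathbb EY$. This proves (2). ∎

**Proof of Proposition 2.** We first work in one cluster, with the norm normalized by $s_c$. Let $x_t$ be the stacked error relative to $w^*$, and let $\tilde x_t=Bx_{t-1}$. A superscript $\perp$ denotes the deviation from the cluster mean. Put $\theta=\eta\phi$ and
$$d_t=\|\tilde x_t\|^2-\|x_t\|^2,\qquad E_c=\|x_0\|^2-\|x_\tau\|^2\ge\sum_{t=0}^{\tau-1}\big(\|x_t\|_A^2+d_{t+1}\big).$$
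Let $z=x_{t^*}$ minimize $\|x_t\|_A$ over $0\le t<\tau$. Then $\tau\|z\|_A^2\le E_c$, and $|\langle z,Ax_t\rangle|\le\|x_t\|_A^2$ for these $t$.

With $\Upsilon=\Upsilon_c^{(t)}$, we have $\Upsilon^2/(2s_c)\le\|\tilde x_t^\perp\|^2\le\Upsilon^2/2$. Rule (3) therefore ensures $\|z^\perp\|^2\le\theta^2/(2s_c)$. Whenever consensus is triggered, $\Upsilon>\theta/\sqrt{s_c}$, and so
$$d_t\ge\frac{(1-\lambda^2)\theta^2}{2s_c^2}\ge\frac{\|z^\perp\|^2}{\chi^2}.$$
The vector $\tilde x_t-x_t$ has mean zero, and $V_c\succeq0$ gives $\|\tilde x_t-x_t\|^2\le d_t$. Hence $|\langle z,\tilde x_t-x_t\rangle|\le\chi d_t$ at every time.

Summing the gradient and consensus steps up to time $t^*$ gives $|\langle z,x_0-z\rangle|\le\chi E_c$. Thus
$$\|x_0-z\|^2=\|x_0\|^2-\|z\|^2-2\langle z,x_0-z\rangle\le3\chi E_c.$$

Now stack the vectors $z$ of all clusters, and let $E=\sum_c\varrho_cE_c$ and $u=\hat w-w^*$. Lemma 1 gives $\|u\|^2/K_0\le6\chi E+2E\le8\chi E$. By convexity of the squared norm, $\mathbb E\|\hat w^+-w^*\|^2\le\|u\|^2-E$, which completes the proof. ∎
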